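# The Autodiff Cost of Learning with Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

LabelDP-Pro denoises private gradients using reverse-mode and forward-mode products with a matrix of per-class gradients. We determine, up to logarithmic factors, how many such products any label-private algorithm needs for Lipschitz convex empirical risk minimization in high dimension, when $\varepsilon\le1$ and $0<\delta\le1/n$. Consider $n$ examples, $K$ classes and a small target excess risk $\alpha$, with $\gamma=\varepsilon\alpha^2n$ at least polylogarithmic. With both modes, the number of single-example products is $\widetilde\Theta(1/\alpha^2)$. With reverse mode alone, where a call returns one weighted loss and its gradient, it is

$$\widetilde\Theta\left(\frac{\sqrt K+K/\gamma^2}{\alpha^2}\right).$$

Forward mode therefore saves a factor of about $K$ near the optimal sample size. Additional data reduces this factor to about $\sqrt K$, and no further. The lower bound persists until forward mode is used $\Omega(1/\alpha^2)$ times.

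## 1 Introduction

Label differential privacy (LabelDP; Chaudhuri & Hsu, 2011) protects the labels of a training set and treats its features as public. A learner may therefore use, at no privacy cost, the gradient that an example would have under each possible label. This makes error bounds independent of the dimension possible.

LabelDP-Pro (Ghazi et al., 2024a) projects each noisy gradient of DP-SGD onto the convex hull of such per-class gradients. It never forms their matrix $G$. Instead it computes $Gu$ by reverse-mode automatic differentiation and $G^\top v$ by forward mode. Its authors report about 200 iterations per projection and ask for more efficient denoisers.

To certify excess risk $\alpha$, their convex analysis needs order $\alpha^{-2}$ steps, each with a projection batch of order $\alpha^{-2}$ examples. The later algorithm of Ghazi et al. (2024b) has nearly optimal sample size $\widetilde O(1/(\varepsilon\alpha^2))$, but processes every example at every step.

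We ask how far this cost can be reduced, and whether forward mode can be avoided. Our contributions, for $\varepsilon\le1$ and $0<\delta\le1/n$, are as follows.

- We prove a lower bound on the numbers of reverse and forward calls made by any accurate LabelDP algorithm in high dimension. Only the final output is required to be private (Section 4).
- We give an algorithm with nearly optimal sample size whose denoising step makes one call of each kind on one example. Its total number of calls matches non-private SGD up to logarithms (Section 3).
- We show that, given enough data, $\widetilde O(\sqrt K)$ reverse calls can replace that forward call. The resulting trade-off between data and computation matches the lower bound (Section 3.1).

**Table 1:** Optimal number of calls in high dimension, up to logarithmic factors (Corollary 3).

| Access | $\mathrm{polylog}\le\gamma\le K^{1/4}$ | $\gamma\ge\max\{K^{1/4},\mathrm{polylog}\}$ |
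|---|---|---|
| Reverse only | $K/(\gamma^2\alpha^2)$ | $\sqrt K/\alpha^2$ |
| Reverse and forward | $1/\alpha^2$ | $1/\alpha^2$ |

## 2 Label Privacy with Autodiff Oracles

Let $n,K\ge2$, and let $\mathcal W$ be a closed convex subset of the unit ball of $\mathbb R^d$. The dataset is $(x_i,y_i)_{i\in[n]}$ with $y_i\in[K]$. Each loss $\ell(\cdot;x_i,\kappa)$ is convex and $1$-Lipschitz, and $\mathcal L(w)=\frac1n\sum_i\ell(w;x_i,y_i)$. An algorithm is *$\alpha$-accurate* if its output $\hat w\in\mathcal W$ satisfies $\mathbb E\mathcal L(\hat w)-\min_{\mathcal W}\mathcal L\le\alpha$ on every such input.

An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-LabelDP* if

$$\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$$

for all events $S$ and all datasets $D,D'$ that differ in one label.

### 2.1 Reverse and forward calls

Let $G(w,i)\in\mathbb R^{d\times K}$ have columns $\nabla\ell(w;x_i,\kappa)$. For nonsmooth losses, fix subgradients of norm at most $1$. The algorithm reads the labels freely and accesses the losses through two kinds of adaptive calls.

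- A **reverse call** $(w,i,u)$, with $u\in\mathbb R^K$, returns $\sum_\kappa u_\kappa\ell(w;x_i,\kappa)$ and $G(w,i)u$.
- A **forward call** $(w,i,v)$, with $v\in\mathbb R^d$, returns all $K$ losses and $G(w,i)^\top v$.

A product over a batch costs one call per example, and all other computation is free. Reading all $K$ losses counts as forward access, because finite differences of these losses simulate $G^\top v$.

### 2.2 Main results

Write

$$\gamma=\varepsilon\alpha^2n,\qquad m_*=\sqrt K+K/\gamma^2 .$$

For sufficiently small $\delta$, accuracy in high dimension requires $\gamma=\Omega(1)$ (Ghazi et al., 2021; 2024b). Thus $\gamma$ measures the surplus of data. Below, $c$ and $C$ are sufficiently small and sufficiently large absolute constants. Tildes hide factors polylogarithmic in $n$, $K$ and $1/\delta$.

**Theorem 1 (Lower bound).** *Let $\varepsilon\in(0,1]$, $\delta\le1/n$, $\alpha\le c$ and $\gamma\ge1$. Suppose that $\ln(nK)\le\min\{\sqrt K,\gamma^2/\alpha^2\}$ and $d\ge C\gamma^2/\alpha^2$. If an $(\varepsilon,\delta)$-LabelDP algorithm is $\alpha$-accurate for linear losses on the unit ball, and makes at most $Q$ reverse and $F$ forward calls, then*

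$$F+\frac{Q}{m_*}\ge\frac{c}{\alpha^2}.$$

The dimension condition says that $\sqrt d/(\varepsilon n)\ge\sqrt C\alpha$. Up to logarithms, this is the point at which the guarantee of ordinary DP-SGD (Bassily et al., 2014) stops giving accuracy $\alpha$.

**Theorem 2 (Upper bounds).** *Let $\varepsilon,\alpha\in(0,1]$, $0<\delta\le1/n$ and $\gamma\ge C\sqrt{\ln K}\,\ln(1/\delta)$. In every dimension there are $\alpha$-accurate $(\varepsilon,\delta)$-LabelDP algorithms with*

*(a) $F=O(\alpha^{-2})$ and $Q=\widetilde O(\alpha^{-2})$;*

*(b) $F=0$ and $Q=\widetilde O(m_*\alpha^{-2})$.*

**Corollary 3.** *Assume the conditions of Theorem 2, together with $\alpha\le c$ and $d\ge C\gamma^2/\alpha^2$. The optimal total number of calls is $\widetilde\Theta(\alpha^{-2})$. If at most $c\alpha^{-2}/2$ of them may be forward calls, it is $\widetilde\Theta(m_*\alpha^{-2})$.*

## 3 Denoising with One Example per Step

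Our algorithm does not estimate each gradient accurately. It keeps a noisy record of its accumulated gradient error, and uses the per-class gradients of one random example to reduce that error.

### 3.1 Selectors

We append one coordinate to each gradient:

$$\phi(w,i,\kappa)=\tfrac1{\sqrt2}\big(g,\langle g,w\rangle\big),\qquad\text{where } g=\nabla\ell(w;x_i,\kappa).$$

These vectors have norm at most $1$. Let $A=A(w,i)$ have them as its columns $A_1,\dots,A_K$. Computing $Au$ costs one reverse call, and computing $A^\top v$ costs one forward call.

**Definition 4.** Let $I\ge\ln2$. An *$I$-selector* takes $(w,i)$, a direction $v\in\mathbb R^{d+1}$ and a random seed. Without reading any label, it returns a vector $\hat\phi$ in the column span of $A$ such that:

1. $\|\hat\phi\|\le16$;
2. $\mathbb E\langle\hat\phi,v\rangle\ge\max_\kappa\langle A_\kappa,v\rangle$;
3. for fixed $w$, $i$ and seed, $\hat\phi$ takes at most $e^I$ values as $v$ varies.

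The third condition limits how much privacy noise the output can absorb. With forward mode, we can compute $A^\top v$ and return the best column. This is a $(\ln K)$-selector that makes one call of each kind.

A reverse call gives only one linear measurement of $A^\top v$, so a sketch finds its largest entry cheaply only if that entry stands out. To arrange this, we first project $v$ away from a few random columns. Either those columns already span a useful direction, or the remaining entries are small on average.

**Lemma 5.** *For every integer $1\le k\le K$, there is a $(3k+2\ln K)$-selector that makes $O(k+(K/k)\ln K)$ reverse calls and no forward calls.*

The proof is in Appendix B.1.

### 3.2 The training algorithm

Let $T=2^L$ be the least power of two that is at least $(120/\alpha)^2$, and let $b=\lceil6\sqrt{I\ln(2.5T/\delta)}\rceil$. Repeatedly halving $[T]$ gives dyadic intervals of depths $0,\dots,L$. A *left interval* $J$ is the first half of its parent, and $J^+$ denotes the second half. For an interval of depth $r$, set

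$$\lambda_J=(r+1)^{-2},\qquad \omega_J=\sum_{k=1}^{r}k^{-2}\le2,\qquad b_J=b/\lambda_J^2,\qquad\sigma_J=\lambda_J/\sqrt I .$$

**Algorithm 1.** Fix an $I$-selector and a point $w_1\in\mathcal W$. For $t=1,\dots,T$:

1. Set $v_t=\sum_{J:\,t\in J^+}\omega_J\big(R_J-\sum_{s\in J}\hat\phi_s\big)$.
2. Draw $j_t\in[n]$ uniformly. Run the selector on $(w_t,j_t,v_t)$ with a fresh seed to get $\hat\phi_t$. Let $\hat g_t$ be $\sqrt2$ times its first $d$ coordinates.
3. Set $w_{t+1}=\mathrm{Proj}_{\mathcal W}(w_t-\eta\hat g_t)$, where $\eta=2/(23\sqrt T)$.
4. If a left interval $J$ ends at $t$, draw a uniformly random sequence of $b_J|J|$ distinct indices. Split it into consecutive groups $(S_s)_{s\in J}$ of size $b_J$, and compute
$$R_J=\frac1{b_J}\sum_{s\in J}\sum_{i\in S_s}\phi(w_s,i,y_i)+\sigma_J\xi_J,\qquad \xi_J\sim\mathcal N(0,\mathbf I_{d+1}).$$

Output $\hat w=\frac1T\sum_tw_t$.

**Lemma 6.** *If $b_J|J|\le n$ for all left intervals $J$, then Algorithm 1 is $\alpha$-accurate.*

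The proof is in Appendix B.2.

### 3.3 Privacy analysis

We use three standard results.

- Gaussian noise of standard deviation at least $2\Delta\sqrt{2\ln(1.25/\delta')}$ makes a query of $\ell_2$-sensitivity $\Delta$ satisfy $(1/2,\delta')$-DP (Dwork & Roth, 2014).
- Running such a mechanism on $N$ of $n$ records, sampled without replacement, gives $(N/n,\delta')$-DP under replacement of one record (Balle et al., 2018).
- An adaptive composition of at most $T$ mechanisms that are $(\varepsilon_J,\delta')$-DP is $(\nu+\sqrt{2\nu\ln(2/\delta)},\ T\delta'+\delta/2)$-DP, where $\nu=\sum_J\varepsilon_J^2$ (Kairouz et al., 2015).

**Lemma 7.** *There is an absolute constant $C_1$ with the following property. If $\varepsilon,\alpha\le1$, $0<\delta\le1/n$ and $\gamma\ge C_1\sqrt I\ln(1/\delta)$, then $b_J|J|\le n$ for all left intervals $J$, and Algorithm 1 is $(\varepsilon,\delta)$-LabelDP.*

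*Proof.* The assumptions give $T\le n\le1/\delta$, so $b=O(\sqrt{I\ln(1/\delta)})$. Put $\varepsilon_J=b_J|J|/n$. For large $C_1$,

$$\sum_J\varepsilon_J^2=\frac{b^2T^2}{n^2}\sum_{r=1}^L\frac{(r+1)^8}{2^{r+1}}=O\left(\frac{\varepsilon^2I\ln(1/\delta)}{\gamma^2}\right)\le\frac{\varepsilon^2}{16\ln(2/\delta)} .$$

In particular, every $\varepsilon_J\le1$.

Fix the indices $j_t$ and the selector seeds. The iterates used in $R_J$ are then determined by earlier releases, and the output is determined by all releases. Replacing a sampled record moves the noiseless sum by at most $2/b_J$. By the choice of $b$, each release is $(\varepsilon_J,\delta/(2T))$-DP. Composition finishes the proof. ∎

*Proof of Theorem 2.* Step 4 makes $\sum_Jb_J|J|=O(bTL^5)=\widetilde O(\sqrt I/\alpha^2)$ reverse calls in total. For (a), apply Lemmas 6 and 7 with the forward-mode selector.

For (b), use Lemma 5 with

$$k=\left\lfloor\min\left\{\sqrt K,\ \frac{\gamma^2}{6C_1^2\ln^2(1/\delta)}\right\}\right\rfloor .$$

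For large $C$, we have $k\ge1$ and the condition of Lemma 7 holds. Each of the $T$ selections makes $\widetilde O(m_*)$ calls, and $\sqrt I=O(\sqrt K)$. ∎

## 4 A Lower Bound for Convex Empirical Risk Minimization

We now assume the conditions of Theorem 1. By padding with zero coordinates, it suffices to treat $d=\lceil C\gamma^2/\alpha^2\rceil$. Set $a=132\alpha$ and $m=2\lceil30m_*\rceil$. Our assumptions ensure $a\le1/48$ and $d,m\ge60\ln(nK)$.

### 4.1 The hard instance

Draw a hidden direction $\mu\sim\mathcal N(0,\mathbf I_d/d)$. Independently for each example, draw a uniform class $\kappa_i$, a second uniform class $\kappa_i'$, and one of three equally likely types. The type determines a vector $p_i\in\mathbb R^K$ and the label:

| Type | $p_i$ | $y_i$ |
|---|---|---|
| clean | $\mathbf e_{\kappa_i}$ | $\kappa_i$ |
| mislabeled | $\mathbf e_{\kappa_i}$ | $\kappa_i'$ |
| blank | $0$ | $\kappa_i'$ |

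Draw $g_i\in\mathbb R^m$ and $B_i\in\mathbb R^{m\times K}$ with independent $\mathcal N(0,1/m)$ entries. Draw $Z_i\in\mathbb R^{d\times K}$ and $Z_i'\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,1/d)$ entries. The feature of example $i$ and its loss are

$$V_i=(a\mu p_i^\top+Z_i)+(a\mu g_i^\top+Z_i')B_i,\qquad \ell(w;V_i,\kappa)=-\tfrac17\langle V_i\mathbf e_\kappa,w\rangle .$$

The first summand plants $\mu$ in one column. The second is a mask of rank at most $m$. Informally, learning the mask takes order $m$ reverse calls, while locating the planted column through the mask and the noise takes order $K/\min\{m,\gamma^2\}$. Our choice of $m$ balances these costs.

Call the instance *valid* if all columns of all $V_i$ have norm at most $7$, so that the losses are $1$-Lipschitz. Validity holds if $\mu$, $g_i$, $B_i\mathbf e_\kappa$ and $Z_i\mathbf e_\kappa$ all have norm at most $2$, and $\|Z_i'B_i\mathbf e_\kappa\|\le2\|B_i\mathbf e_\kappa\|$. These are at most $5nK$ conditions, each failing with probability at most $e^{-\min(d,m)/2}$. Hence

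$$\Pr[\text{invalid}]\le n^{-2}.\tag{1}$$

We also run the algorithm on invalid instances, with output $0$ if it would exceed its budget or fail to return a point of the ball. We assume neither privacy nor accuracy there.

### 4.2 What the calls reveal

We strengthen the oracle so that a forward call *opens* example $i$, revealing all of $V_i$. We also open an example when the algorithm attempts more than $m/2$ reverse calls on it. There are thus at most

$$F'=F+2Q/m$$

openings, and an opened example needs no further calls. Since the losses are linear, Gram–Schmidt lets us assume that the vectors $u$ queried on each example are orthonormal. These changes preserve the output distribution.

Let $P_i$ project onto the span of the vectors $u$ queried on example $i$. Let $P_i'$ project onto the span of the corresponding vectors $B_iu$. Both are the identity if $i$ is opened. Define

$$Y=\sum_{i\text{ not clean}}\big(\|P_ip_i\|^2+\|P_i'g_i\|^2\big).$$

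This measures the signal uncovered in examples whose labels give no help. Privacy forces it to be large, while each call can contribute only a little.

**Lemma 8.** *Privacy and accuracy imply $\mathbb EY\ge(44a)^{-2}$.*

**Lemma 9.** *Every algorithm within the call budgets, private or not, satisfies*

$$\mathbb EY\le2F'+\frac Qm+\frac QK\big(3+2\min\{100m,a^2d\}\big)+1 .$$

Both lemmas are proved in Appendix C.

*Proof of Theorem 1.* We have $a^2d=O(\gamma^2)$, $m=\Theta(m_*)$ and $m_*\le2K$. Also $\min\{m_*,\gamma^2\}\le2\sqrt K$, which gives

$$m_*\min\{m_*,\gamma^2\}\le\sqrt K\cdot2\sqrt K+(K/\gamma^2)\gamma^2=3K.$$

Lemma 9 therefore gives $\mathbb EY\le O(F+Q/m_*)+1$. For small $\alpha$, comparison with Lemma 8 proves the theorem. ∎

*Proof of Corollary 3.* Theorem 2 gives the upper bounds. Its conditions imply $\gamma\ge1$ and $\ln(nK)\le\gamma^2$, so Theorem 1 gives the lower bounds whenever $\sqrt K\ge\ln(nK)$.

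Otherwise $m_*\le2\ln^2(nK)$, and the non-private lower bound suffices. That bound says that randomized minimization of a $1$-Lipschitz convex function on the unit ball needs $\Omega(\alpha^{-2})$ value and subgradient queries, already in dimension $O(\alpha^{-2})$ (Garg et al., 2021). Give every example and class that same loss. One such query then simulates either kind of call. ∎

## 5 Conclusions and Future Work

For convex losses, label-private denoising can reach nearly optimal sample size with nearly the call count of non-private SGD. In high dimension, the worst-case price of giving up forward access is a factor $\widetilde\Theta(\sqrt K+K/\gamma^2)$.

Our hard instance uses linear losses, so special losses such as cross-entropy may be cheaper. We also leave open the logarithmic gaps, the range $\varepsilon>1$, and the practical performance of Algorithm 1.

## A Related Work

Ghazi et al. (2021; 2024b) study the statistical cost of label privacy in convex optimization, and Chua et al. (2026) treat the local model. The nearly optimal sample size in Theorem 2 was already attained by Ghazi et al. (2024b). Our contribution is the number of calls.

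The closest oracle lower bounds are those of Menart & Nikolov (2025). They include a $\widetilde\Omega(\sqrt d/\alpha)$ bound when entire examples are private, which does not hold under LabelDP. Kornowski & Shamir (2025) separate one-sided from two-sided matrix access in non-private matrix games.

Our proofs build on several known ideas.

- Lemma 8 uses fingerprinting in its score form (Bun et al., 2014; Cai et al., 2023). Controlling one part of the score by privacy and another by its norm also appears in lower bounds with public data (Ullah et al., 2024).
- Lemma 9 adapts the change-of-measure approach to adaptive sensing (Arias-Castro et al., 2013).
- Algorithm 1 combines approachability (Blackwell, 1956), error feedback (e.g., Stich et al., 2018) and tree aggregation (Dwork et al., 2010; Kairouz et al., 2021).
- Removing a subspace before sketching, as in Lemma 5, is in the spirit of Hutch++ (Meyer et al., 2021).

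## B Proofs for the Upper Bounds

In both proof appendices we use a consequence of Jensen's inequality. If $\theta>0$ and $\mathbb Ee^{\theta X_j}\le1$ for $j=1,\dots,N$, then

$$\mathbb E\max_jX_j\le(\ln N)/\theta.\tag{2}$$

### B.1 Proof of Lemma 5

We use CountSketch (Charikar et al., 2004). For any $q\ge1$, it takes $O(q\ln K)$ random nonadaptive linear measurements of a fixed $s\in\mathbb R^K$. With probability at least $1/2$, its estimate satisfies $\|\hat s-s\|_\infty\le\|s\|_2/\sqrt q$.

**Construction.** Draw $k$ independent uniform columns of $A$. Let $\Pi_r$ project onto the span of the first $r$ of them, and put $s^r=A^\top(v-\Pi_rv)$. Draw $r$ uniformly from $\{0,\dots,k-1\}$, and proceed as follows.

1. Let $x=\Pi_rv/\|\Pi_rv\|$, with $x=0$ if $\Pi_rv=0$. Express $x$ in an orthonormal basis of the range of $\Pi_r$ that depends only on the sampled columns. Round each coordinate toward zero to a multiple of $1/(2\sqrt k)$, obtaining $\tilde x$.
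2. Apply CountSketch to $s^r$ with $q=256K/k$. Each measurement $\langle u,s^r\rangle=\langle Au,v-\Pi_rv\rangle$ costs one reverse call. Let $\hat\kappa$ maximize $|\hat s_\kappa|$.
3. Return $16z$, where $z\in\{\tilde x,A_{\hat\kappa},-A_{\hat\kappa}\}$ maximizes $\langle z,v\rangle$.

The call bound is immediate, and $\|z\|\le1$.

**Number of outputs.** The vector $2\sqrt k\,\tilde x$ has at most $k$ integer coordinates and squared norm at most $4k$. There are at most $e^k(\sum_{j\in\mathbb Z}e^{-j^2/4})^k\le13^k$ such vectors. For a fixed seed there are thus at most $13^k+2K\le e^{3k+2\ln K}$ outputs.

**Correlation.** Let $M=\|A^\top v\|_\infty$. We always have $\langle z,v\rangle\ge0$, so assume $M>0$. Let $E_j$ be the event $\|\Pi_jv\|\le M/4$.

If the $(j+1)$st sampled column is $A_\kappa$, then

$$\|\Pi_{j+1}v\|^2\ge\|\Pi_jv\|^2+(s^j_\kappa)^2,$$

because the component of $A_\kappa$ orthogonal to the current span has norm at most $1$. On $E_j$ we have $|s_\kappa^j|\le5M/4$, so the right side is less than $2M^2$.

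The nondecreasing sequence $\min\{\|\Pi_jv\|^2,2M^2\}$ therefore has conditional expected increment at least $\mathbf 1_{E_j}\|s^j\|^2/K$. Summing over $j<k$ gives

$$\mathbb E\big[\mathbf 1_{E_r}\|s^r\|^2\big]\le2KM^2/k .$$

By Markov's inequality, one of the following cases holds with probability at least $1/2$.

- *$E_r$ fails.* Since $\|\tilde x-x\|\le1/2$, we get $\langle\tilde x,v\rangle\ge\|\Pi_rv\|/2\ge M/8$.
- *$E_r$ holds and $\|s^r\|^2\le4KM^2/k$.* With conditional probability at least $1/2$, the sketch has error at most $M/8$. Since $\|s^r\|_\infty\ge3M/4$, this gives $|s^r_{\hat\kappa}|\ge M/2$, and hence $|\langle A_{\hat\kappa},v\rangle|\ge M/4$.

In either case the conditional mean of $\langle z,v\rangle$ is at least $M/8$. Thus $\mathbb E\langle16z,v\rangle\ge M$. ∎

### B.2 Proof of Lemma 6

Define

$$\bar\phi_t=\frac1n\sum_i\phi(w_t,i,y_i),\qquad\Delta_t=\bar\phi_t-\hat\phi_t,\qquad\Delta_J=\sum_{t\in J}\Delta_t .$$

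Then $\|\Delta_t\|\le17$. We bound the potential $\Phi=\sum_J\lambda_J\|\Delta_J\|^2$, where the sum is over all dyadic intervals.

**Expanding the potential.** Recursively expand each squared norm into its two halves. The cross term for a left interval $J$ receives the total weight $\omega_J$ of its proper ancestors. Hence

$$\Phi\le2\cdot17^2T+2\sum_{J\text{ left}}\omega_J\langle\Delta_J,\Delta_{J^+}\rangle .$$

Write $R_J=\sum_{t\in J}\bar\phi_t+\zeta_J+\sigma_J\xi_J$, where $\zeta_J$ is the sampling error. Since $j_t$ is fresh and uniform, condition 2 of Definition 4 gives $\mathbb E\langle\Delta_t,v_t\rangle\le0$. Summing over $t$ yields

$$\sum_{J\text{ left}}\omega_J\,\mathbb E\langle\Delta_J+\zeta_J+\sigma_J\xi_J,\Delta_{J^+}\rangle\le0 .$$

Therefore

$$\mathbb E\Phi\le578T-2\sum_{J\text{ left}}\omega_J\,\mathbb E\langle\zeta_J+\sigma_J\xi_J,\Delta_{J^+}\rangle.\tag{3}$$

**Sampling error.** Condition on the iterates in $J$. Then $b_J\zeta_J$ is a sum of $b_J|J|\le n$ centered vectors, each with second moment at most $1$. Under sampling without replacement, any two have expected inner product at most $1/(n-1)$ in absolute value. So $\mathbb E\|\zeta_J\|^2\le2|J|/b_J\le2\lambda_J^2|J|$. Young's inequality gives

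$$-2\omega_J\mathbb E\langle\zeta_J,\Delta_{J^+}\rangle\le\tfrac{\lambda_J}4\mathbb E\|\Delta_{J^+}\|^2+32\lambda_J|J| .$$

**Gaussian error.** Fix all randomness except $\xi_J$. The first iterate in $J^+$ is then fixed. At each step of $J^+$, the earlier selections determine the iterate, and the selector has at most $e^I$ possible outputs. Thus $\Delta_{J^+}$ lies in a set of at most $e^{I|J|}$ vectors, and this set does not depend on $\xi_J$.

For each $h$ in the set, consider $-2\omega_J\sigma_J\langle\xi_J,h\rangle-\lambda_J\|h\|^2/4$. These variables satisfy the hypothesis of (2) with $\theta=\lambda_J/(8\omega_J^2\sigma_J^2)$. Consequently,

$$-2\omega_J\sigma_J\mathbb E\langle\xi_J,\Delta_{J^+}\rangle\le\tfrac{\lambda_J}4\mathbb E\|\Delta_{J^+}\|^2+32\lambda_J|J| .$$

Since $\sum_{J\text{ left}}\lambda_J|J|\le T$, inequality (3) gives $\mathbb E\Phi\le642T+\mathbb E\Phi/2$. As $\Phi$ is bounded, it follows that $\mathbb E\|\Delta_{[T]}\|\le\sqrt{\mathbb E\Phi}\le36\sqrt T$.

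**Excess risk.** Let $w^*$ minimize $\mathcal L$, and let $g_t=\frac1n\sum_i\nabla\ell(w_t;x_i,y_i)$. Since $\|\hat g_t\|\le23$, the usual telescoping bound for projected gradient descent gives

$$\sum_t\langle\hat g_t,w_t-w^*\rangle\le\frac2\eta+\frac{23^2\eta T}2=46\sqrt T.$$

The span condition implies $\hat\phi_t=(\hat g_t,\langle\hat g_t,w_t\rangle)/\sqrt2$. Hence

$$\sum_t\langle g_t-\hat g_t,w_t-w^*\rangle=\sqrt2\,\langle\Delta_{[T]},(-w^*,1)\rangle\le2\|\Delta_{[T]}\| .$$

By convexity, $\mathbb E\mathcal L(\hat w)-\mathcal L(w^*)\le(46+72)/\sqrt T\le\alpha$. ∎

## C Proofs for the Lower Bound

We repeatedly reveal Gaussian matrices one direction at a time. Suppose that $Z$ has i.i.d. centered Gaussian entries. Choose orthonormal vectors $u_1,u_2,\dots$ adaptively, using earlier products and independent randomness. By rotation invariance, each $Zu_t$ is a fresh Gaussian vector. Moreover, the restriction of $Z$ to the unqueried directions remains an independent Gaussian matrix. The same holds when queries to several independent matrices are interleaved.

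### C.1 Proof of Lemma 8

**Step 1: accuracy forces correlation with $\mu$.** Let $\bar v=\frac1n\sum_iV_i\mathbf e_{y_i}$. Given $\mu$, the summands are independent with mean $a\beta\mu$, where $\beta=(1+1/K)/3$. Each has unconditional second moment at most $4$. Thus

$$\mathbb E\|\bar v-a\beta\mu\|\le2/\sqrt n\le2\alpha.$$

The excess risk is $(\|\bar v\|-\langle\bar v,\hat w\rangle)/7$, and $v\mapsto\|v\|-\langle v,\hat w\rangle$ is $2$-Lipschitz. Accuracy therefore gives

$$\mathbb E\big[(\|\mu\|-\langle\mu,\hat w\rangle)\mathbf 1_{\rm valid}\big]\le\frac{11\alpha}{a\beta}\le\frac14 .$$

By (1) and Cauchy–Schwarz, invalid instances contribute at most $2/n$. Since $\mathbb E\|\mu\|\ge\sqrt{2/\pi}$ and $n\ge\alpha^{-2}\ge50$,

$$\mathbb E\langle\hat w,\mu\rangle\ge1/2.\tag{4}$$

**Step 2: the correlation is a sum of scores.** Define

$$\psi_i=a(Z_ip_i+Z_i'g_i),\qquad X_i=\langle\hat w,\psi_i\rangle .$$

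Note that $\mathbb E\|\psi_i\|^2\le2a^2$. Let $\mathcal G$ consist of the types, all $\kappa_i,\kappa_i',g_i,B_i$, and the algorithm's coins.

Given $\mathcal G$, the vectors $\mu$, $\sum_j\psi_j$ and the columns of all $V_i$ are jointly centered Gaussian. Both $\mu$ and $\sum_j\psi_j$ have cross-covariance

$$a\big(p_{i,\kappa}+\langle g_i,B_i\mathbf e_\kappa\rangle\big)\mathbf I_d/d$$

with $V_i\mathbf e_\kappa$. Their difference is therefore conditionally independent of the features, and hence of $\hat w$. It follows that

$$\mathbb E\langle\hat w,\mu\rangle=\sum_i\mathbb EX_i.\tag{5}$$

**Step 3: privacy removes the clean examples from the sum.** Fix everything except the algorithm's coins and the type of example $i$. Switching that type between clean and mislabeled preserves all features and $\psi_i$, and changes at most one label.

If the instance is valid, apply privacy to the positive and negative parts of $X_i$. Both are bounded by $\|\psi_i\|$. Since $e^\varepsilon-1\le2\varepsilon$,

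$$\mathbb E_{\rm clean}X_i\le\mathbb E_{\rm mis}X_i+2\varepsilon\,\mathbb E_{\rm mis}|X_i|+2\delta\|\psi_i\| .$$

If the instance is invalid, the same inequality holds with $1$ in place of $\delta$. After averaging and summing over $i$, the last terms total at most $2\sqrt2\,an(\delta+1/n)\le6a$, by (1) and Cauchy–Schwarz.

Let $\mathcal M$ be the set of mislabeled examples. Let $\chi_i$ equal $0$, $2$ or $1$ when $i$ is clean, mislabeled or blank, respectively. Then (4) and (5) give

$$\frac12\le\mathbb E\sum_i\chi_iX_i+2\varepsilon\,\mathbb E\sum_{i\in\mathcal M}|X_i|+6a.\tag{6}$$

**Step 4: unrevealed directions contribute little.** Condition on $\mathcal G$ and $\mu$. A reverse call is determined by $Z_iu$ and $Z_i'B_iu$. Reveal these matrices along orthonormal directions as needed, and reveal all remaining directions at an opening. The revealed part of $\psi_i$ is

$$\psi_i^{\rm seen}=a(Z_iP_ip_i+Z_i'P_i'g_i).$$

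Given everything revealed, $\hat w$ is fixed and $\langle\hat w,\psi_i-\psi_i^{\rm seen}\rangle$ is centered Gaussian. Its variance is at most $a^2(1+\|g_i\|^2)/d$.

These terms contribute zero to the first term on the right of (6). To the second they contribute at most $2\varepsilon na\sqrt{2/d}$. This is at most $1/8$ for large $C$, because $\varepsilon na=132\gamma/\alpha$.

**Step 5: revealed directions are controlled by $Y$.** Each $\psi_i^{\rm seen}$ is a sum of fresh $\mathcal N(0,\mathbf I_d/d)$ vectors, with each coefficient determined before its vector is revealed. Over the examples that are not clean, the squared coefficients sum to $a^2Y$. Orthogonality of martingale increments gives

$$\mathbb E\sum_i\chi_i\langle\hat w,\psi_i^{\rm seen}\rangle\le\mathbb E\Big\|\sum_i\chi_i\psi_i^{\rm seen}\Big\|\le2a\sqrt{\mathbb EY}.$$

For $\sigma\in\{\pm1\}^n$, put $S_\sigma=\sum_{i\in\mathcal M}\sigma_i\psi_i^{\rm seen}$. For every fixed unit vector $x$ and $\theta>0$, the Gaussian exponential martingale gives

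$$\mathbb E\exp\big(\theta\langle x,S_\sigma\rangle-\theta^2a^2Y/(2d)\big)\le1 .$$

Apply (2) over all $\sigma$ and all $x$ in a $1/2$-net of the sphere of size at most $5^d$. Optimizing $\theta$ yields

$$\mathbb E\sum_{i\in\mathcal M}|\langle\hat w,\psi_i^{\rm seen}\rangle|\le\mathbb E\max_\sigma\|S_\sigma\|\le2a\sqrt{2\,\mathbb EY\,\big(\ln5+(n/d)\ln2\big)} .$$

Since $\varepsilon\le1$ and $\varepsilon^2n\le d$, multiplying by $2\varepsilon$ gives at most $9a\sqrt{\mathbb EY}$.

Inequality (6) now reads $1/2\le11a\sqrt{\mathbb EY}+1/8+6a$. As $a\le1/48$, the lemma follows. ∎

### C.2 Proof of Lemma 9

**The mask.** Condition on everything except the vectors $g_i$. A reverse answer depends on $g_i$ only through $\langle g_i,B_iu\rangle$. Reveal each $g_i$ along orthonormal directions as needed. A reverse call reveals at most one fresh $\mathcal N(0,1/m)$ coordinate, and an opening reveals at most $m$. Therefore

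$$\mathbb E\sum_i\|P_i'g_i\|^2\le Q/m+F'.\tag{7}$$

**The planted column.** Fix $i$. Let $u_1,\dots,u_{N_i}$ be its reverse queries before it is opened or the algorithm stops, so that $N_i\le m/2$. Put $\rho_{i,\kappa}=\sum_{t\le N_i}u_{t,\kappa}^2$. By orthonormality,

$$\rho_{i,\kappa}\le1,\qquad\sum_\kappa\rho_{i,\kappa}=N_i,\qquad\|P_ip_i\|^2\le\mathbf 1_{i\text{ opened}}+\rho_{i,\kappa_i}.\tag{8}$$

We compare the case where $i$ is mislabeled with the case where it is blank. In both cases $y_i=\kappa_i'$, and the $t$th answer determines, and is determined by,

$$V_iu_t=a\mu\big(\langle p_i,u_t\rangle+\langle g_i,h_t\rangle\big)+z_t+Z_i'h_t,\qquad h_t=B_iu_t,\quad z_t=Z_iu_t .$$

For the run up to the opening of $i$, we may generate $(h_t,z_t)_{t\le m/2}$ in advance as independent Gaussian vectors. Let $H=[h_1,\dots,h_{m/2}]$.

Condition on $\mu$, the coins, all other examples, $y_i$, $H$, $Z_i'$, and the components of the $z_t$ orthogonal to $\mu$. The $t$th answer is then equivalent to the scalar $\langle p_i,u_t\rangle+\tau_t$, where

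$$\tau\sim\mathcal N(0,\Sigma),\qquad\Sigma=\frac{H^\top H}m+\frac{\mathbf I}{a^2d\|\mu\|^2}.$$

The least singular value of $H$ is at least $1-\sqrt{1/2}-s$, except with probability $e^{-ms^2/2}$ (Davidson & Szarek, 2001). Taking $s=0.19$, it is at least $1/10$ except with probability $e^{-m/60}\le1/n$. On this good event,

$$\|\Sigma^{-1}\|\le\vartheta:=\min\{100m,\ a^2d\|\mu\|^2\}.$$

**Change of measure.** Assume the good event. Let $\mathbb P_0$ be the conditional law of the stopped sequence of scalar answers when $p_i=0$. Let $\mathbb P_\kappa$ be its law when $p_i=\mathbf e_\kappa$.

Write $\Sigma=\Gamma\Gamma^\top$ with $\Gamma$ lower triangular, and let $f=(u_{1,\kappa},\dots,u_{N_i,\kappa},0,\dots,0)$. Multiplication by $\Gamma^{-1}$ whitens the answers in time order. Given the past, the $t$th whitened answer is a unit-variance Gaussian. Its mean is $0$ under $\mathbb P_0$ and $(\Gamma^{-1}f)_t$ under $\mathbb P_\kappa$. The chain rule gives

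$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\kappa)=\frac12\mathbb E_0\sum_{t\le N_i}(\Gamma^{-1}f)_t^2\le\frac\vartheta2\,\mathbb E_0\rho_{i,\kappa}.$$

Let $\Lambda=d\mathbb P_\kappa/d\mathbb P_0$, so that this divergence equals $\mathbb E_0[\Lambda-1-\ln\Lambda]$. The integrand is nonnegative, and it is at least $\Lambda/4$ when $\Lambda>3$. Using $\rho_{i,\kappa}\le1$, we obtain

$$\mathbb E_\kappa\rho_{i,\kappa}\le3\,\mathbb E_0\rho_{i,\kappa}+\mathbb E_0[\Lambda\mathbf 1_{\Lambda>3}]\le(3+2\vartheta)\,\mathbb E_0\rho_{i,\kappa}.$$

Average over $\kappa$ using (8), and remove the conditioning. Since the mislabeled and blank types are equally likely,

$$\mathbb E[\rho_{i,\kappa_i}\mathbf 1_{i\text{ mislabeled}}]\le\frac1K\mathbb E\big[(3+2\vartheta)N_i\mathbf 1_{i\text{ blank}}\big]+\frac1n .$$

Finally, $\sum_iN_i\le Q$ always holds, and $\mathbb E\vartheta\le\min\{100m,a^2d\}$. Blank examples have $p_i=0$. Summing over $i$ and using (8) therefore gives

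$$\mathbb E\sum_{i\text{ not clean}}\|P_ip_i\|^2\le F'+\frac QK\big(3+2\min\{100m,a^2d\}\big)+1 .$$

Adding (7) proves the lemma. ∎
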